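# Exact Adaptation to a Time Varying Offset: When Is the Feasible Parameter Set Finite Dimensional?

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Model Predictive Control (MPC) of a linear system with a drifting additive offset keeps an outer bound on the set of offsets consistent with the data. We ask when the exact set can be carried by a number of real variables that is independent of time and of the drift rate. We assume noise in a box, offset increments in a zonotope, and componentwise prior bounds on the effect of the offset. The answer depends only on the matrix that couples the sources of drift to the state equations. It is positive exactly when each connected block of this matrix is of one of three kinds: rank at most two; rank three, with zero permanent for every zero-free $2\times2$ submatrix; or, up to scaling and transposition, the matrix of a signed graph or of a ring with one arbitrary gain. In these cases a fixed list of facet normals describes the exact set, and we obtain a recursively feasible MPC of constant size. In all other cases, the worst case number of facets and the dimension of any continuous statistic that determines the set grow at least linearly in time, up to times of the order of the inverse drift rate. For one system with three offset parameters and a small fixed drift rate, the set can have $2^j$ facets at time $4j+1$, for every $j$.

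## 1 Introduction

Set membership adaptive MPC enforces constraints for all parameters in a *Feasible Parameter Set*, which is updated from measurements. Any excess in this set can tighten the constraints unnecessarily. Its description also enters the online optimization problem, so it must remain small.

For a drifting parameter, the exact set is obtained by alternating intersections and Minkowski sums. Bujarbaruah, Zhang, Tanaskovic and Borrelli [1] avoid the sums by moving each old inequality outwards separately. They follow [2], and the idea goes back at least to [3]. Other adaptive MPC schemes use outer bounds of a prescribed shape [4]–[6]. Constrained zonotopes [7] give an exact description, with auxiliary variables that accumulate at every step.

Exact polyhedral recursions have been known since Witsenhausen [8]; see also [9]. The closest work to ours is by Hill, Luo and Schwerdtfeger [10]. They propagate facet normals through a dual system for scalar plants and study the number of facets by simulation. In stochastic filtering, the existence of finite dimensional filters is a classical subject [11], [12]. We know of no corresponding classification for the multivariable offset model of [1].

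Some families of polyhedra are known to be closed under related operations. Examples are octagons [13], generalized polymatroids [14] and bisubmodular polyhedra [15], and our signed graph cases reflect these closure properties. Stroiński [16] characterizes sets of normals whose polyhedra are closed under Minkowski addition. Kahn and Kung [17] classify geometries with many modular hyperplanes, and signed graphs appear there as well. These results do not settle our question, because a filter produces only some of the polyhedra with given normals.

We consider the model of [1] with a zonotopic rate set and componentwise prior bounds. Our contributions are the following.

- We determine all systems whose exact Feasible Parameter Set is finite dimensional, uniformly in time and in the drift rate $\nu$. For these systems we give an exact recursion and a robust MPC of constant size. The update of [1] is always exact only for systems that decouple into scalar ones.
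- For every other system, we construct data for which the set has order $t$ facets at any time $t$ up to order $1/\nu$. Every continuous statistic that determines the set needs order $t$ components at those times.
- We give a system with three parameters whose worst case number of facets grows exponentially for all time, at a small fixed drift rate.

Section 2 states the problem, and Section 3 studies the adaptation of the set. Section 4 gives the controller. The main theorems are in Section 5, followed by examples in Section 6.

## 2 Problem Formulation

Consider the system
$$x_{t+1}=Ax_t+Bu_t+E\theta_t+w_t,\qquad w_t\in\mathbb W=\{w:|w|\le\bar w\},\tag{1}$$
with measured state $x_t\in\mathbb R^n$, unknown offset $\theta_t\in\mathbb R^p$, and known $A$, $B$, $E$ and $\bar w>0$. Absolute values and inequalities are componentwise.

**Assumption 1.** The increments satisfy $\theta_{t+1}-\theta_t\in\nu\mathcal P$, where $\nu>0$ and $\mathcal P=\{G\delta:\|\delta\|_\infty\le1\}$. Both $E$ and $G$ have rank $p$.

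**Assumption 2.** At all times, $\theta_t\in\Omega=\{\theta:\ell^-\le E\theta\le\ell^+\}$, where $\ell^-<0<\ell^+$.

**Remark 1.** The model in [1] allows arbitrary polytopes $\mathcal P$ and $\Omega$, and its numerical example satisfies our assumptions. We do not classify rate sets other than zonotopes. Our lower bounds hold for any polytope $\Omega$ with the origin in its interior. Our positive results apply to such an $\Omega$ if their hypotheses hold after its facet normals are appended to the rows of $E$.

### 2.1 Feasible Parameter Set

At time $t$ the controller knows the *record* $y_0,\dots,y_{t-1}$, where
$$y_q=x_{q+1}-Ax_q-Bu_q=E\theta_q+w_q.$$
The values of $\theta_t$ that agree with it form the Feasible Parameter Set $\Theta_t$, given by
$$\Theta_0=\Omega,\qquad \Theta_{t+1}=\big((\Theta_t\cap\mathcal S_t)\oplus\nu\mathcal P\big)\cap\Omega,\qquad \mathcal S_t=\{\theta:|y_t-E\theta|\le\bar w\}.\tag{2}$$
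A record is *consistent* if $\Theta_t\neq\emptyset$. We consider only consistent records.

**Definition 1.** The Feasible Parameter Set is *finite dimensional* if there is an integer $D$ such that, for every $\nu$ and $t$, some continuous $\mathbb R^D$-valued function of the record determines $\Theta_t$.

### 2.2 Coupling Matrix

The *coupling matrix* is $M=EG$. We regard a row of $E$ as a vector $a\in\mathbb R^p$, and a column $g$ of $G$ as the functional $v(\lambda)=\lambda^\top g$. We call these simply *rows* and *columns*. The entries of $M$ are the numbers $v(a)$.

Discard zero rows and columns, and identify proportional ones. Let $\Gamma$ be the bipartite graph in which $a$ and $v$ are adjacent when $v(a)\ne0$. The submatrices of $M$ given by the components of $\Gamma$ are its *blocks*.

We use three classes of matrices. Unit vectors are denoted by $e_i$.

- A matrix is *harmonic* if each $2\times2$ submatrix without zero entries satisfies $m_{11}m_{22}+m_{12}m_{21}=0$.
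- A *signed graph matrix* has entries in $\{0,\pm1\}$ and at most two nonzero entries in each row.
- A *ring matrix* has $k\ge3$ columns, and its rows are among $e_i$, $e_i\pm e_{i+1}$ $(i<k)$ and $e_k\pm\gamma e_1$, for one fixed $\gamma>0$.

**Definition 2.** A block of rank $r$ is *tame* if one of the following holds:

1. $r\le2$;
2. $r=3$ and the block is harmonic;
3. $r\ge4$, and the block or its transpose becomes a signed graph matrix or a ring matrix after permuting and rescaling rows and columns.

## 3 Uncertainty Adaptation

In our notation, the set used in [1] is
$$\tilde\Theta_t=\Omega\cap\bigcap_{q<t}\{\theta:|y_q-E\theta|\le\bar w+(t-q)\nu|M|\mathbf 1\}\supseteq\Theta_t.\tag{3}$$

**Proposition 1.** Under Assumptions 1–2, $\tilde\Theta_t=\Theta_t$ for all $\nu$, $t$ and consistent records if and only if every block has rank one.

*Proof.* See Appendix.

### 3.1 Facet Normals

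Let $\mathcal L$ be the smallest family of subspaces of $\mathbb R^p$ that contains $\{0\}$ and is closed under the moves
$$U\mapsto U+\mathbb Ra,\qquad U\mapsto U\cap\ker v,\tag{4}$$
for all rows $a$ and columns $v$. Define the exact predicted sets by
$$\Theta_{t|t}=\Theta_t,\qquad\Theta_{j+1|t}=(\Theta_{j|t}\oplus\nu\mathcal P)\cap\Omega.\tag{5}$$

**Proposition 2.** Let Assumptions 1–2 hold and let $\mathcal L$ be finite. Form a matrix $H$ with two opposite spanning vectors of each one dimensional member of $\mathcal L$ as its rows. Then every $\Theta_t$ and every $\Theta_{j|t}$ has the form $\{\theta:H\theta\le h\}$.

**Proposition 3.** If every block is tame, then $\mathcal L$ is finite.

*Proofs.* See Appendix.

### 3.2 Creation of Facets

A *word* is a finite sequence of letters of the types $a$, $a^+$, $v$ and $v^+$. Here $a$ is a nonzero multiple of a row, and $v$ is a nonzero multiple of a column. A *run* of a word updates a vector $\lambda$ once per letter:

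- The letter $a$ adds $\mu a$ for some real *multiplier* $\mu$. The letter $a^+$ does the same with $\mu\ge0$.
- The letter $v$ leaves $\lambda$ unchanged and requires $v(\lambda)=0$. The letter $v^+$ leaves it unchanged and requires $v(\lambda)\ge0$.

**Definition 3.** A *pump* consists of independent vectors $c,d$, words $\omega_c,\omega_d,\omega$, and numbers $\rho\ge1$ and $\kappa,\zeta\ge0$ with $\kappa>0$ or $(\rho-1)\zeta>0$. For every $\lambda=\alpha c+\beta d$ with $\alpha,\beta\ge0$, the following must hold.

1. The word $\omega_c$ has exactly one letter of type $a^+$. For each value $\mu\ge0$ of its multiplier there is exactly one run from $\lambda$, and it ends at $\lambda+\mu c$. The same holds for $\omega_d$, with endpoint $\lambda+\mu d$.
2. The word $\omega$ has a run from $\lambda$ if and only if $\zeta\beta\le\alpha$. This run is unique and ends at $(\rho\alpha+\kappa\beta)c+\beta d$.
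3. All these runs depend linearly on $(\lambda,\mu)$.

The word $\omega_d$ will create a facet, and $\omega$ will compress the existing normals to make room for the next one.

**Proposition 4.** If some block is not tame, then there is a pump.

*Proof.* See Appendix.

### 3.3 Local Model

We magnify (2) around a reference path. For each $q<t$, choose a multiple $a_q$ of a row and a number $\epsilon_q$, with $\epsilon_q=0$ if $a_q=0$. Choose also a vector $\sigma_q$ with one entry in $\{0,\pm1\}$ for each column of $G$. Define
$$K_0=\mathbb R^p,\qquad K_{q+1}=\big(K_q\cap\{\theta:a_q^\top\theta\le\epsilon_q\}\big)\oplus\{G\delta:\sigma_{q,i}\delta_i\le0\ \ \forall i\},\tag{6}$$
$$\bar\theta_0=0,\qquad\bar\theta_{q+1}=\bar\theta_q+\nu G\sigma_q.\tag{7}$$
If $K_{q+1}\neq\emptyset$, linear programming duality gives its support function as
$$h_{K_{q+1}}(\lambda)=\min_{\mu\ge0}\{h_{K_q}(\lambda-\mu a_q)+\mu\epsilon_q\}\tag{8}$$
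when each entry $(G^\top\lambda)_i$ is zero or has the sign $\sigma_{q,i}$. Otherwise the value is $+\infty$.

**Proposition 5.** Let Assumption 1 hold, and fix the $a_q$ and $\sigma_q$ so that $\bar\theta_0,\dots,\bar\theta_t$ are interior to $\Omega$. Let $\epsilon$ range over a bounded set on which $K_t$ has nonempty interior. Then there is an affine map from $\epsilon$ to consistent records such that $\Theta_t$ determines $K_t$ and has at least as many facets as $K_t$.

*Proof.* See Appendix.

## 4 Adaptive Robust MPC

Suppose that every block is tame. By Propositions 2 and 3, $\Theta_t=\{\theta:H\theta\le h_t\}$, where the entries of $h_t$ are updated by the linear programs
$$h_{t+1,l}=\max_{\theta,\delta}\{H_l(\theta+\nu G\delta):\ H\theta\le h_t,\ \theta\in\mathcal S_t,\ \|\delta\|_\infty\le1,\ \theta+\nu G\delta\in\Omega\}.\tag{9}$$
The same programs without the condition $\theta\in\mathcal S_t$ give the predicted sets (5).

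We insert these sets into the robust controller of [1], which uses affine disturbance feedback [18]. It minimizes a positive definite quadratic cost of the disturbance-free trajectory, over $\bar u$ and $F$, subject to
$$\begin{aligned}
&x_{j+1|t}=Ax_{j|t}+Bu_{j|t}+y_{j|t},\qquad x_{t|t}=x_t,\\
&u_{j|t}=\bar u_j+\textstyle\sum_{i=t}^{j-1}F_{j,i}\,y_{i|t},\\
&(x_{j|t},u_{j|t})\in\mathcal Z,\qquad x_{t+N|t}\in\mathcal X_N,\\
&\forall y_{j|t}\in E\Theta_{j|t}\oplus\mathbb W,\qquad j=t,\dots,t+N-1.
\end{aligned}\tag{10}$$
Here $\mathcal Z$ is the constraint polytope. The terminal polytope $\mathcal X_N$ and a gain $K_f$ satisfy $(x,K_fx)\in\mathcal Z$ and $(A+BK_f)x+y\in\mathcal X_N$ for all $x\in\mathcal X_N$ and $y\in E\Omega\oplus\mathbb W$. After the robust constraints are dualized, (10) is a quadratic program whose size is independent of $t$ and $\nu$.

**Algorithm 1 (Adaptive Robust MPC with the exact set).**

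1. Offline, apply the moves (4) until no new subspace appears, and form $H$. Set $t=0$ and $h_{0,l}=\max_{\theta\in\Omega}H_l\theta$.
2. Compute the predicted sets (5).
3. Solve (10) and apply its first input.
4. Measure $x_{t+1}$, compute $h_{t+1}$ from (9), increase $t$, and go to step 2.

**Proposition 6.** Let Assumptions 1–2 hold and let every block be tame. If (10) is feasible at $t=0$, then under Algorithm 1 it is feasible at all times, and $(x_t,u_t)\in\mathcal Z$.

*Proof.* We use the shift argument of [1], [18]. From (2) and (5), $\Theta_{j|t+1}\subseteq\Theta_{j|t}\subseteq\Omega$ for $j\ge t+1$, and $y_t\in E\Theta_{t|t}\oplus\mathbb W$. Substitute $y_t$ into the policy computed at time $t$, drop its first input, and append $K_fx$. The result is an affine disturbance feedback policy that satisfies (10) at time $t+1$. ∎

## 5 Complexity Guarantees and Limits

### 5.1 Classification

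**Theorem 1.** Let Assumptions 1–2 hold. The Feasible Parameter Set is finite dimensional if and only if every block of $EG$ is tame. More precisely:

(i) If every block is tame, then $\Theta_t=\{\theta:H\theta\le h_t\}$ for all $\nu$, $t$ and consistent records. The matrix $H$ depends only on $E$ and $G$, and $h_t$ is a continuous function of the record.

(ii) Otherwise there is $c_0>0$, depending only on $E$, $G$ and $\Omega$, such that the following holds for every $\nu$ and every $t\le c_0/\nu$. For some consistent record, $\Theta_t$ has at least $c_0t-2$ facets. Moreover, any continuous $\mathbb R^D$-valued function of the record that determines $\Theta_t$ has $D\ge c_0t-2$.

*Proof.* Part (i) follows from Propositions 2 and 3, since the value of a linear program is continuous in its right hand side wherever it is finite. For part (ii), take a pump from Proposition 4.

*Executing a word.* Fix one run of a word as a reference, and use one step of (6) per letter. Let $\sigma_q$ be the sign vector of $G^\top\lambda$ after that letter. At a row letter with reference multiplier $\mu$, set $a_q=\operatorname{sign}(\mu)\,a$. At a column letter, set $a_q=0$.

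Call a run *conforming* if each multiplier and each entry of $G^\top\lambda$ along it is zero or has the same sign as in the reference. By (8), executing the word changes the support function $h$ into
$$\lambda\mapsto\min\Big\{h(\lambda')+\sum_q\epsilon_q|\mu_q|:\ \text{conforming runs from some }\lambda'\text{ to }\lambda\Big\}.\tag{11}$$

*Choosing the references.* All quantities along the runs below are affine in $(s,\mu)$. Hence there is $\tau\in(0,1]$, with $\zeta\tau\le1$, such that their signs are constant within each of these families:

- the runs of $\omega_c\omega_d$ from $0$, with multipliers $1$ and $s$, for $0<s\le\tau$;
- the runs of $\omega$ from $c+sd$, for $0<s\le\tau$;
- the runs of $\omega_d$ from $c+sd$, for $0<s\le\tau$ and $0<\mu\le\tau s$.

We use these families as references. Their limits at $s=0$ or $\mu=0$ also conform.

The word $\omega$ maps the ratio $s=\beta/\alpha\in[0,\infty]$ to $s/(\rho+\kappa s)\le s$. After $m$ repetitions the ratio is at most $1/(m\kappa)$ if $\kappa>0$, and at most $\rho^{-m}/\zeta$ otherwise. Fix $m$ so that this bound is at most $\tau/2$.

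*The construction.* Execute $\omega_c\omega_d\omega^m$, followed by $J$ rounds of $\omega_d\omega^m$. In round $j$, set $\epsilon_q=L_j>0$ at the letter of type $a^+$ in $\omega_d$. All other $\epsilon_q$ are zero, so every $K_q$ contains the origin.

Before each round, and after the last one, the support function $h$ is finite exactly on a cone generated by $c$ and $c+s_0d$, where $0<s_0\le\tau/2$. The number $s_0$ may depend on the round, but not on $L=(L_1,\dots,L_J)$. The function $f(s)=h(c+sd)$ is convex and piecewise affine on $[0,s_0]$.

Choose $L_j$ larger than every slope of $f$, and put $s_1=(1+\tau)s_0\le\tau$. For $s\in[0,s_1]$, the minimum of $f(s-\mu)+L_j\mu$ over $\mu\ge0$ is attained at $\mu=\max(s-s_0,0)$. The corresponding run conforms. By (11), the word $\omega_d$ therefore turns $f$ into a function equal to
$$f(s)\ \text{ on }[0,s_0],\qquad f(s_0)+L_j(s-s_0)\ \text{ on }[s_0,s_1].\tag{12}$$
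The word $\omega^m$ then carries the whole sector $0\le s\le s_1$ by a fixed invertible linear map and preserves the support values on it. Thus each round keeps all earlier breakpoints and adds at least one.

The final set $K_t$ is a cylinder over a two dimensional polygon, and each breakpoint gives a facet. So $K_t$ has at least $J$ facets. By (12), it also determines each $L_j$, as a slope on a fixed interval.

*Counting dimensions.* By Hoffman's bound, stated in the Appendix, the slopes of $f$ before round $j$ are at most $C_j\sum_{i<j}L_i$, with $C_j$ independent of $L$. The admissible vectors $L$ therefore include a $J$-dimensional cube.

The initial part and each round take at most $C$ steps, where $C$ depends only on the pump. Adding idle steps at the start, we may take $J=\lfloor t/C\rfloor-1$. Choose $c_0\le1/C$ small enough that the path (7) stays interior to $\Omega$ for $t\le c_0/\nu$. If $J<1$, there is nothing to prove.

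Proposition 5 now gives consistent records for which $\Theta_t$ has at least $J\ge c_0t-2$ facets and determines $L$. A continuous statistic that determines $\Theta_t$ thus gives a continuous injection of a $J$-dimensional cube into $\mathbb R^D$. Invariance of domain implies $D\ge J$. ∎

### 5.2 Exponential Growth

Theorem 1 leaves room for bounds that depend on $\nu$. The next result shows that such a bound on the number of facets need not exist. The doubling step is in the spirit of the reflection construction of Ben-Tal and Nemirovski [19].

**Theorem 2.** Let Assumptions 1–2 hold with
$$G=I_3,\qquad E=\begin{bmatrix}0&-1&1\\-1&1&1\\1&1&0\\0&1&1\end{bmatrix},$$
and let $[-3\nu,3\nu]^3$ be interior to $\Omega$. For every $j\ge0$ there is a consistent record for which $\Theta_{4j+1}$ has at least $2^j$ facets.

*Proof.* In this proof, subscripts on $\theta$ denote coordinates. Call a polyhedron $Q\subset\mathbb R^2$ *decreasing* if $Q-\mathbb R^2_+=Q$. Start (6) with the cut $\theta_1+\theta_2\le0$ and $\sigma=(1,1,0)$. This gives a set $\{(\theta_1,\theta_2)\in Q\}$, where $Q$ is decreasing and has one edge, with normal $(1,1)$.

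Given a decreasing $Q$ and a number $L$, define the decreasing polyhedron
$$Q'=\{(\xi_1,\xi_2):(\xi_1+\xi_2+L,\ \max(\xi_1,\xi_2))\in Q\}.$$
Starting from $\{(\theta_1,\theta_2)\in Q\}$, apply the following four steps of (6).

| Cut | $\sigma$ | Resulting set |
|---|---|---|
| $\theta_3-\theta_2\le0$ | $(1,1,1)$ | $(\theta_1,\max(\theta_2,\theta_3))\in Q$ |
| $\theta_2+\theta_3-\theta_1\le-L$ | $(0,1,1)$ | $(\theta_2,\theta_3)\in Q'$ |
| $-\theta_1-\theta_2\le0$ | $(-1,0,1)$ | $(-\theta_1,\theta_3)\in Q'$ |
| $-\theta_2-\theta_3\le0$ | $(-1,-1,0)$ | $(-\theta_1,-\theta_2)\in Q'$ |

The map in the definition of $Q'$ sends each of the half planes $\xi_1>\xi_2$ and $\xi_1<\xi_2$ affinely onto $\{(\xi'_1,\xi'_2):\xi'_1-2\xi'_2<L\}$. For large $L$, every edge of $Q$ meets this image. An edge with normal $(\alpha,\beta)>0$ then gives two edges of $Q'$, with normals $(\alpha+\beta,\alpha)$ and $(\alpha,\alpha+\beta)$. These normals are positive and have distinct directions, so the number of edges with positive normals doubles.

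Repeat the four steps, exchanging $\theta$ with $-\theta$ and $\sigma$ with $-\sigma$ after each round. The path (7) then has period eight and stays in $[-3\nu,3\nu]^3$. Proposition 5 completes the proof. ∎

**Remark 2.** Both lower bounds concern exact descriptions and worst case records. They do not rule out accurate approximations of small size.

## 6 Examples

*Flow networks.* Let $E=I$, and let each source of drift be an unknown flow between two compartments, or between one compartment and the environment. Then $M^\top$ is a signed graph matrix up to scaling, so the exact set is finite dimensional for every such network.

For a chain of $n$ compartments, $(G\delta)_i=\delta_i-\delta_{i+1}$. Suppose $y_0=-\bar w$, and let $j\ge1$ satisfy $2j\nu\le\min_i\ell^+_i$. The largest total inflow $\mathbf 1^\top\theta$ over $\Theta_{j|1}$ is $2j\nu$. Moving the inequalities separately, as in (3), gives $2nj\nu$. The offset's contribution to the tightening of a constraint on total content is therefore $n$ times larger.

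*Rank three.* Let $G=I$, and let $E$ consist of the rows $e_i$, $e_i-e_j$ and $\mathbf 1$. For $p=3$ this matrix is harmonic, so the exact set is finite dimensional. For $p\ge4$ it is not, because some row and some column both have at least three nonzero entries.

*A sparse system.* Let $G=I_4$, and let $E$ have the rows $e_1$, $e_2$, $e_1+e_4$ and $e_1+e_2+e_3$. The graph $\Gamma$ is a tree, and $E$ is totally unimodular. Nevertheless, the exact set is not finite dimensional, for the same reason.

*Dense systems.* If $p\ge3$ and $M$ has no zero entry, the exact set is never finite dimensional.

## 7 Conclusions

For box noise, zonotopic drift and componentwise prior bounds, we classified the systems whose exact Feasible Parameter Set has a description of size independent of time and drift rate. In rank four or more, only signed graphs, rings and their transposes qualify. For tame systems, adaptive robust MPC can use the exact set at constant problem size. For all others, any continuous estimator of fixed dimension must lose information when the drift is slow enough.

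## Appendix

We use two standard results.

- *Hoffman's bound* [20]. If $\mathsf Az\le\mathsf b$ is solvable, then every $z_0$ is within $C\|(\mathsf Az_0-\mathsf b)_+\|$ of a solution, where $C$ depends only on $\mathsf A$.
- *Conformal decomposition* [21]. Call a nonzero vector of a subspace of $\mathbb R^k$ *elementary* if its support is minimal. Every vector of the subspace is a sum of elementary vectors whose nonzero entries have the same signs as its own.

### Auxiliary Results

A *configuration* of rank $r$ consists of rows spanning an $r$-dimensional space $V$ and columns spanning its dual. Rows and columns are nonzero and taken up to scale, and there may be infinitely many. The graph $\Gamma$, the harmonic property, the family $\mathcal L$ and pumps are defined as before. Transposition exchanges rows with columns and $V$ with its dual. Each block of $M$ is a connected configuration on the span of its rows.

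In a harmonic configuration, two common neighbors $a,b$ of distinct columns $v,z$ satisfy
$$z(a)/v(a)=-z(b)/v(b).\tag{13}$$
Hence two columns have at most two common neighbors, and so do two rows. Call a configuration *mixed* if some row and some column each have at least three neighbors.

**Lemma 1.** Consider a connected harmonic configuration of rank $r\ge3$.

(i) If some column has three neighbors, then some column has three linearly independent neighbors. The same holds for rows.

(ii) If three distinct rows are dependent and three distinct columns are dependent, then the configuration is mixed and $r\ge4$.

*Proof.* (i) Let $a_1,a_2,a_3$ be neighbors of $v$, scaled so that $v(a_i)=1$. Suppose all neighbors of $v$ lie in a plane $\Pi$. By (13), a column $z\ne v$ that is nonzero on $\Pi$ vanishes on exactly one $a_i$ and takes opposite values on the other two. That $a_i$ is then the midpoint of the other two.

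The two outer rows have at most two common neighbors, so there is at most one such $z$. There is one, because the columns span. Thus rows in $\Pi$ are adjacent only to $v$ and $z$. Since $\Gamma$ is connected and $r\ge3$, the column $z$ has a neighbor outside $\Pi$. It is independent of the two outer rows. The claim for rows follows by transposition.

(ii) Scale the three columns so that $z_1+z_2+z_3=0$. A row adjacent to one of them is adjacent to at least two. If no row had three neighbors, connectedness would leave no other columns, and $r$ would be two. Together with the transposed argument, this shows that the configuration is mixed.

Suppose $r=3$. Let the dependent rows $b_1,b_2,b_3$ span the plane $\Pi$, and let the line $O$ be the common kernel of the $z_i$. If $O\subset\Pi$, then two of the $z_i$ are nonzero and proportional on $\Pi$, and two of the $b_j$ lie outside $O$. This contradicts (13). So $V=\Pi\oplus O$.

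By connectedness, some row lies outside $\Pi\cup O$, or some column vanishes on neither subspace. After transposing if necessary, there is such a row $b_4$. The four vectors $(z_1,z_2,z_3)(b_j)$ are nonzero and have zero sum, so each has at most one zero entry. By (13), no two have a zero in the same position, and at most one is zero-free. Three of them are therefore multiples of $(0,1,-1)$, $(1,0,-1)$ and $(1,-1,0)$. Now (13) forces the fourth to have equal entries, which contradicts its zero sum. ∎

**Transport.** Put $W_v=\ker v$ and $W_a=V/\mathbb Ra$. If $a$ and $v$ are adjacent, the quotient map $W_v\to W_a$ is an isomorphism. Composing these maps and their inverses defines *transport* along any walk in $\Gamma$. Along the walk $v,a,z$ it is
$$\lambda\mapsto\lambda-\frac{z(\lambda)}{z(a)}\,a,\tag{14}$$
which is also the effect of the unique run of the word $az$.

**Derived configuration.** Let $\Gamma$ be connected, and let $W$ be one of the spaces $W_v$. Each path of length two in $\Gamma$ gives a vector or a functional:

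- A path $a,v,b$ gives the vector $a/v(a)-b/v(b)\in W_v$.
- A path $v,a,z$ gives the functional $z/z(a)-v/v(a)$ on $W_a$. On $W_v$, this is a multiple of the restriction of $z$.

Transport these to $W$ along all walks. The results are the rows and columns of the *derived configuration*. Up to isomorphism, it does not depend on the choice of $W$, and its construction commutes with transposition.

**Lemma 2.** For a connected configuration of rank $r\ge3$, the derived rows and columns form a configuration of rank $r-1$. It is connected if every zero-free $2\times2$ submatrix of the original configuration is nonsingular.

*Proof.* For a row $a$, let $X_a\subseteq V$ be the preimage of the span of the derived rows, transported to $W_a$. If $a$ and $b$ have a common neighbor, then $X_a=X_b$ by the definition of derived rows. By connectedness, all $X_a$ coincide and contain every row. So the derived rows span $W$. By transposition, the derived columns span its dual.

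For connectedness we use a path graph argument (compare [22]) on the universal cover of $\Gamma$, which is a tree. Every path of length two in this tree defines a derived row or column, and all of them arise in this way. If $a,v,b,z$ is a path, its two subpaths of length two define adjacent elements. Indeed, their pairing is a nonzero multiple of $z(a)/v(a)-z(b)/v(b)$, which is nonzero by hypothesis.

It follows that two paths with the same center and a common endpoint that is not a leaf lie in the same component. No vertex has two leaves as neighbors, since they would be proportional. Hence all paths with the same center lie in one component. Adjacent centers give the same component, and the non-leaf vertices of a tree are connected. ∎

### Proof of Proposition 1

If every block has rank one, use one row from each block to define coordinates. Then $\Omega$, $\mathcal P$ and each $\mathcal S_q$ are products of intervals. For intervals with a common point, adding an interval distributes over their intersection. Induction on $t$ gives $\Theta_t=\tilde\Theta_t$.

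Otherwise, after changing signs, there are independent rows $a,b$ and a column $v$ with $v(a)>0>v(b)$. Choose $y_0$ so that $\mathcal S_0$ agrees near the origin with $\{a^\top\theta\le0,\ b^\top\theta\le0\}$. For small $\nu$, the set $\tilde\Theta_1$ contains a point with $a^\top\theta=\nu\|G^\top a\|_1$ and $b^\top\theta=\nu\|G^\top b\|_1$. On $\Theta_1$, however,
$$(a+b)^\top\theta\le\nu\|G^\top(a+b)\|_1<\nu\|G^\top a\|_1+\nu\|G^\top b\|_1.$$
So the two sets differ. ∎

### Proof of Proposition 2

Each set in question consists of the endpoints $\theta_T$ of paths with increments in $\nu\mathcal P$ and with $a^\top\theta_q\in I_{q,a}$, for given compact intervals $I_{q,a}$. For multipliers $\mu_{q,a}$, put $\lambda_q=\sum_{i\le q}\sum_a\mu_{i,a}a$. Summation by parts gives
$$\lambda_T^\top\theta_T=\sum_{q\le T}\sum_a\mu_{q,a}\,a^\top\theta_q+\sum_{q<T}\lambda_q^\top(\theta_{q+1}-\theta_q).$$
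By linear programming duality, the set is described by the inequalities
$$\lambda_T^\top\theta\le\sum_{q,a}\max_{s\in I_{q,a}}\mu_{q,a}s+\nu\sum_{q<T}\|G^\top\lambda_q\|_1,\tag{15}$$
taken over all $\mu$. The vectors $\xi=(\mu,G^\top\lambda_0,\dots,G^\top\lambda_{T-1})$ form a linear space, and both sides of (15) are additive under conformal decomposition. So the inequalities with elementary $\xi$ suffice.

Let $\xi$ be elementary, and start from $\{0\}$. For $q=0,\dots,T$, first add the rows with $\mu_{q,a}\ne0$. Then, if $q<T$, intersect with the kernels of the columns that vanish on $\lambda_q$. The resulting member of $\mathcal L$ consists of the endpoints $\lambda'_T$ of all $\xi'$ supported within the support of $\xi$. These $\xi'$ are the multiples of $\xi$. Hence $\mathbb R\lambda_T\in\mathcal L$. Inequalities with $\lambda_T=0$ hold trivially, because the set is nonempty. ∎

### Proof of Proposition 3

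Members of $\mathcal L$ are direct sums of members of the families of the blocks, so we consider one block. Both $\{0\}$ and $V$ can be reached from any subspace, and taking annihilators exchanges the two moves (4). Finiteness is therefore invariant under transposition.

*Rank at most two.* Every proper nonzero member of $\mathcal L$ is spanned by a row or is the kernel of a column.

*Signed graphs.* Embed $V$ in $\mathbb R^k$, using the columns as coordinates. Eliminating a common coordinate from two vectors of the forms $e_i$, $e_i\pm e_j$ gives a multiple of another such vector. Hence every member of $\mathcal L$ is spanned by vectors from this finite set.

*Rings.* Use the same embedding, and extend the indices to $\mathbb Z$ by $e_{i+k}=\gamma e_i$. Call $e_i\pm e_j$, with $i<j$, a *chord*. Its translates by multiples of $k$ are proportional to it. Call a family of chords *noncrossing* if no two translates of its members have endpoints $i<i'<j<j'$. This forces $j-i\le k$, and a chord with $j-i=k$ is a multiple of a unit vector.

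We claim that each member of $\mathcal L$ is spanned by unit vectors and a noncrossing family of chords of length less than $k$. There are finitely many such subspaces. Adding a row preserves this form, since a chord of length one crosses nothing.

Now intersect with $\{\lambda_l=0\}$. If $e_l$ is a generator, delete it and replace each chord at $l$ by the unit vector at its other end. Otherwise, write the chords at $l$, up to scale, as $e_l\pm e_{j_1},e_l\pm e_{j_2},\dots$ with $j_1\le j_2\le\cdots$. Replace them by their consecutive differences, which are chords or multiples of unit vectors.

To see that no crossing appears, draw all translates as semicircles above the real line. Each new chord corresponds to a path of two old semicircles through a translate of $l$. New chords from the same translate have consecutive endpoints, so they do not cross. Any other crossing would give two disjoint curves in the closed upper half plane with interlaced endpoints on its boundary, which is impossible. This proves the claim.

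*Rank three: reduction to a group.* The spaces $W_v$ and $W_a$ are now planes. Let $\mathcal G$ be the group of projective maps of one of them induced by closed walks. We first show that $\mathcal L$ is finite if $\mathcal G$ is finite.

Identify lines of $W_a$ with planes of $V$ containing $a$. Transport all lines $\ker v\cap\ker z\subset W_v$, and all planes $\operatorname{span}(a,b)$ viewed in $W_a$, along all walks. If $\mathcal G$ is finite, this gives finitely many subspaces. Add $\{0\}$, $V$, the spans of the rows and the kernels of the columns.

The resulting family is closed under (4). Indeed, adding $a$ to a line in $W_v$ is a transport if $v(a)\ne0$, and otherwise gives the same line or $\ker v$. Intersections are dual, and the remaining cases are immediate. It therefore suffices to find a finite $\mathcal G$-invariant set of at least three lines.

*Rank three: coordinates.* If no vertex has three neighbors, then $\Gamma$ is a path or a cycle, and the block is a ring matrix up to scaling. Otherwise, after transposing, Lemma 1(i) gives a column $v$ with three independent neighbors. Take them as the basis $e_1,e_2,e_3$, with $v=\lambda_1+\lambda_2+\lambda_3$.

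By (13), every other column is $\lambda_i$ or $\lambda_i-\lambda_j$, which we abbreviate by $i$ or $ij$. Let $S$ be the set of these columns. Call a row *extra* if it is not one of $e_1,e_2,e_3$.

The group $\mathcal G$ on $W_v$ is generated by one cycle for each column $ij$ and by $\deg b-1$ cycles for each extra row $b$. By (14), the cycle $v,e_i,ij,e_j,v$ swaps coordinates $i$ and $j$. So $\mathcal G$ is finite if there are no extra rows.

If $|S|=2$, the block has three columns. If some row is adjacent to all three, the transpose has no extra rows. Otherwise the block is a ring matrix up to scaling, by (13). We may therefore assume $|S|\ge3$.

*Rank three: the extra rows.* Comparing an extra row $b$ with the $e_i$ in (13) gives these conditions:

- if $i\in S$, then $v(b)=0$ or $b_i\in\{0,-v(b)\}$;
- if $ij\in S$, then $v(b)=0$ or $b_i=b_j$;
- if $i,ij\in S$, then $b_i\in\{0,b_j,b_j/2\}$;
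- if $ij,il\in S$, then $b_i\in\{b_j,b_l,(b_j+b_l)/2\}$.

Up to permutation of coordinates, there are six triples of columns. For $\{1,2,3\}$, the conditions say $v(b)=0$. The table lists all solutions for the other five. For a given triple, rows on different lines of the table cannot occur together, by (13).

The table also lists the generators contributed by the extra rows when $S$ equals the triple. They are computed from (14), reaching column $i$ through $e_i$ and column $ij$, $i<j$, through $e_j$. They are written in the coordinate $s=\lambda_2/\lambda_1$. In this coordinate, the swaps for $12$, $13$ and $23$ are $1/s$, $-s/(1+s)$ and $-1-s$.

| Triple | Extra rows | Further generators | Invariant values of $s$ |
|---|---|---|---|
| $1,2,12$ | $(1,1,-2)$ | $-\frac1s$ | $0,\infty,\pm1$ |
| $1,2,12$ | $(-1,-1,3)$ | $1-s,\ \frac{s}{s-1}$ | $0,\infty,1$ |
| $1,2,23$ | $(-2,1,1),\ (1,0,-1)$ | $\frac1{2s},\ -\frac{s}{1+2s}$ | $0,\infty,-1,-\frac12$ |
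| $1,2,23$ | $(-3,1,2)$ | $\frac1{3s},\ -\frac{1+3s}{3+6s}$ | $0,\infty,-1,-\frac12,-\frac13,-\frac23$ |
| $1,12,13$ | $(0,1,-1)$ | $-1-s$ | $0,\infty,-1$ |
| $1,13,23$ | $(1,-2,1)$ | $-\frac{2+s}{1+2s}$ | $0,\infty,\pm1,-2,-\frac12$ |
| $12,13,23$ | $(1,1,1)$ | none | $0,\infty,-1$ |

In each line, the swaps belonging to the triple and the further generators permute the listed values. So $\mathcal G$ is finite in these cases.

Suppose next that $|S|\ge4$ and $S\not\supseteq\{1,2,3\}$. Up to permutation, $S$ contains $\{1,2,13,23\}$, $\{1,2,12,23\}$ or $\{1,12,13,23\}$. Each of these contains two triples with no common solution, namely

- $\{1,13,23\}$ and $\{2,13,23\}$;
- $\{1,2,12\}$ and $\{2,12,23\}$;
- $\{1,12,13\}$ and $\{12,13,23\}$,

respectively. So there are no extra rows.

Finally, let $S\supseteq\{1,2,3\}$. Extra rows satisfy $v(b)=0$, and by the table $ij\in S$ forces $b_i=b_j$. Hence extra rows are adjacent only to the columns $1,2,3$. The cycle through $b$ and the columns $i,j$ acts by
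$$(\lambda_i,\lambda_j)\mapsto(-b_i\lambda_j/b_j,\ \lambda_i).$$
For $b=e_i-e_j$ this is a swap. The only other possibility is a zero-free $b$, and there is at most one such row. Its cycles permute the four lines $\mathbb Rb$ and $W_v\cap\{\lambda_i=0\}$, $i=1,2,3$. When it is present, a row $e_i-e_j$ or a column $ij$ forces $b_i=b_j$, so all swaps that occur also preserve these four lines. Thus $\mathcal G$ is finite. ∎

### Proof of Proposition 4

*Step 1: a pump of the derived configuration gives a pump of the original one.* Each derived letter can be simulated as follows. Transport from $W$ to the space $W_v$ where the letter originates, using the words in (14). For a derived row $a-\frac{v(a)}{v(b)}b$, apply $abv$ or $a^+bv$, according to the type of the letter. For a derived column given by $z$, apply $z$ or $z^+$. Then transport back along the reversed walk.

The runs of this word from $W$ correspond linearly and bijectively to the runs of the derived letter. With $a$ scaled suitably, its multiplier equals that of the derived row. So the properties in Definition 3 are preserved.

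*Step 2: a connected configuration of rank at least three that is not harmonic has a pump.* Choose distinct rows $a,b$ and distinct columns $v,z$, scaled so that
$$v(a)=v(b)=z(a)=1,\qquad z(b)=\chi\notin\{0,-1\}.$$
Choose them with $\chi=1$ if possible. Otherwise, exchange $a$ and $b$ if necessary so that $|\chi|>1$.

Take $W=W_v$ and the derived row $c=b-a$. Transport along $v,a,z,b,v$ is the map $\lambda\mapsto\lambda+z(\lambda)c$, and $z(c)=\chi-1$. Let $\omega$ traverse this walk twice. For any $d\in W$, it maps
$$\alpha c+\beta d\ \mapsto\ (\rho\alpha+\kappa\beta)c+\beta d,\qquad\rho=\chi^2,\quad\kappa=(1+\chi)z(d).$$
We will take $d$ to be a derived row, and let $\omega_c,\omega_d$ simulate $c^+,d^+$ as in Step 1.

Suppose $\chi=1$. The derived rows span $W$, so one of them has $z(d)\ne0$. It is independent of $c$, because $z(c)=0$. Choose its sign so that $\kappa>0$, and set $\zeta=0$.

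Suppose $|\chi|>1$. By Lemma 2, the derived configuration is connected and has rank at least two. So some derived column $z'$ is adjacent to $c$ and to another derived row $d$.

- If $z(d)\ne0$, again choose the sign of $d$ so that $\kappa>0$, and set $\zeta=0$.
- If $z(d)=0$, scale so that $z'(c)=1$ and $z'(d)=-1$, and prefix $\omega$ with the simulation of $(z')^+$. This gives a pump with $\rho>1$ and $\zeta=1$.

*Step 3: a block without a pump is tame.* Let its rank be $r\ge3$. Steps 1–2 and Lemma 2 give the following property, which is invariant under transposition:

> The block and all its iterated derived configurations of rank at least three are connected and harmonic.

This settles $r=3$. Suppose that $r\ge4$ and the block is mixed. By Lemma 1(i), some column has three independent neighbors. Their normalized differences are three distinct dependent derived rows. In the same way, there are three distinct dependent derived columns. By Lemma 1(ii), the derived configuration is mixed and has rank at least four. The argument can then be repeated indefinitely, although the rank drops each time. So the block is not mixed.

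After transposing, every row has at most two nonzero entries. View the $k$ columns as vertices, and the rows with two nonzero entries as edges. Each directed edge has a gain, the absolute ratio of its two entries. By (13), parallel edges have the same gain. Call a cycle *balanced* if the product of its gains is one. If all cycles are balanced, rescaling along a spanning tree gives a signed graph matrix.

Otherwise, take an unbalanced cycle with $l\ge3$ vertices. Scale its columns $v_i$ and rows $a_i$ so that their only nonzero pairings are
$$v_i(a_i)=1,\qquad v_{i+1}(a_i)=-1\ \ (i<l),\qquad v_1(a_l)=-\gamma,\qquad|\gamma|\ne1.\tag{16}$$
This submatrix is nonsingular, so connectedness gives $r=k$.

In $W_{v_l}$, the vectors $a_1,\dots,a_{l-2},a_{l-1}+a_l$ are derived rows, and the restrictions of $v_1,\dots,v_{l-1}$ are derived columns. To see this, start from $a_i+a_{i+1}$, or from $v_i$, in $W_{v_{i+1}}$ and transport forward along the cycle to $v_l$. These elements have the pairings (16), with $l-1$ in place of $l$.

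Repeating this $l-2$ times gives the submatrix $\left[\begin{smallmatrix}1&-1\\-\gamma&1\end{smallmatrix}\right]$, which is not harmonic, in a configuration of rank $r-l+2$. By the property above, this is possible only if $l=r=k$.

Thus every unbalanced cycle passes through all vertices. It has no chord, since a chord would split it into two shorter, and hence balanced, cycles. After rescaling, the block is a ring matrix. ∎

### Proof of Proposition 5

After a positive rescaling of $(a_q,\epsilon_q)$, each nonzero $a_q^\top$ equals $\pm E_j$ for some row $E_j$ of $E$. For a small $\eta>0$, set $y_q=E\bar\theta_q$, except that in this row
$$y_{q,j}=E_j\bar\theta_q\pm(\eta\epsilon_q-\bar w_j).$$
Write a candidate path as $\bar\theta_q+\eta\vartheta_q$, with $\vartheta_{q+1}-\vartheta_q=G\delta_q$. The constraints of (2) then consist of
$$a_q^\top\vartheta_q\le\epsilon_q,\qquad\sigma_{q,i}\delta_{q,i}\le0,\tag{17}$$
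together with further inequalities that are strict at $\eta=0$. The endpoints $\vartheta_t$ of the solutions of (17) form $K_t$.

By Hoffman's bound, there is a ball $\mathcal B$, independent of $\epsilon$, whose interior meets every nonempty face of $K_t$. By the same bound, each point of $K_t\cap\mathcal B$ is the endpoint of a solution of (17) of uniformly bounded norm. For one sufficiently small $\eta$, all these solutions satisfy the further inequalities. Hence
$$\eta^{-1}(\Theta_t-\bar\theta_t)\cap\mathcal B=K_t\cap\mathcal B.$$
In particular, the record is consistent. Every facet of $K_t$ meets the interior of $\mathcal B$, so it gives a separate facet of $\Theta_t$ and can be recovered from $\Theta_t$. ∎
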